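\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Using randomization to build entropically secure one-sided computation with a key of fixed length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two computationally unbounded, honest-but-curious parties who use correlated keys, dealt in advance, to evaluate a finite function on $n$ pairs of letters. Under the usual definition of security, oblivious transfer needs a key of length linear in $n$. We ask instead for entropic security: the protocol may improve a party's chance of guessing any function of the inputs by at most $\epsilon$. Let the inputs come from independent memoryless sources with known statistics. We show that if one party receives the values, then every function has an error-free protocol whose key length, $O(\epsilon^{-4})$, does not depend on $n$. For oblivious transfer of independent messages with uniform choice bits, $O(\log^2(1/\epsilon))$ key bits suffice, and for $n\ge1/\epsilon$ every nontrivial function needs $\Omega(\log^2(1/\epsilon))$. If both parties receive the values, the key for AND must be linear in $n$, even for a small constant $\epsilon$. For almost all statistics the same holds for every function with an embedded OR.
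\end{abstract}

\textbf{keywords:} information theory, unconditional security, entropic security, secure computation, oblivious transfer, correlated randomness, homophonic coding.

\section{Introduction}

By Shannon's bound, a perfectly secret cipher consumes as much key as the message has entropy \cite{sh}. Russell and Wang \cite{rw} and Dodis and Smith \cite{ds} avoided this bound with entropic security, which asks that the ciphertext give almost no help in guessing any function of a random message. Their keys are short when the message is nearly uniform. Ryabko \cite{ry} used compression and randomization to reach every known message distribution, with a key whose length is set by the permitted leakage alone. Related work treats unknown statistics \cite{ry2}, maximal correlation as a measure of leakage \cite{le}, and repeated use of a key \cite{ltz}. In all these works the two key holders trust each other.

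Shannon's bound has a counterpart for parties who do not. Alice and Bob can evaluate any function of their private inputs with unconditional security if they are given correlated keys in advance \cite{ki,be95,ikmop}. These keys are used up, like a one-time pad. The basic example is oblivious transfer (OT), where Bob receives one of Alice's two messages, learns nothing about the other, and does not disclose his choice. Beaver \cite{be96} proved that a stock of transfers cannot be extended unconditionally, and Winkler and Wullschleger \cite{ww} proved linear lower bounds that allow a statistical error. The known methods of extension \cite{be96,iknp,pcg} assume a computationally bounded adversary. Kurri and Prabhakaran \cite{kp} studied a weaker requirement, where only a prescribed function of the inputs has to be hidden.

In this article we ask whether Ryabko's conclusion holds for computation. Can one key of fixed length serve for any number of evaluations and hide all functions of the inputs? The new difficulty is that the adversary is the legitimate receiver. He holds one of the keys and knows $n$ output letters, which act as known plaintext. He can try every value of the other key and reject those that contradict his outputs. So the wrong keys must lead to inputs that are plausible and also agree with all $n$ outputs, although the sender does not know these outputs.

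We prove the following results. The parties follow the protocol, and their inputs come from independent memoryless sources with known statistics, unless stated otherwise.
\begin{enumerate}
\item If only Bob receives the values, every finite function can be evaluated any number of times with total leakage $\epsilon$ and a key of $O(\epsilon^{-4})$ bits. A longer key, still independent of $n$, allows Bob's word to have any known distribution (Theorem~\ref{general}). This fails if Alice's word is arbitrary as well (Claim~\ref{memory}).
\item Any number of oblivious transfers of independent messages with uniform choice bits can be obtained from $(4+o(1))\log^2(1/\epsilon)$ bit transfers (Theorem~\ref{ot}).
\item For $n\ge1/\epsilon$ every nontrivial function needs $\Omega(\log^2(1/\epsilon))$ key bits, with any number of rounds. So the preceding bound is optimal up to a constant factor. An explicit function of $O(\log(1/\epsilon))$ bits needs $\Omega(\epsilon^{-1/3})$ key bits (Theorem~\ref{lower} and Corollary~\ref{cor}).
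\item If both parties receive the values and $\epsilon$ is a small constant, AND needs $\Theta(n)$ key bits. So does every function with an embedded OR, for almost all statistics (Theorem~\ref{two}).
\end{enumerate}
The last result has no analogue under the usual definition, where Bob can simply forward his output to Alice. It also shows that entropically secure protocols cannot be freely composed.

\section{Definitions and preliminaries}

Let $f:\cX\times\cY\to\mathcal Z$ be a function on finite alphabets. Alice has a word $X=X_1\ldots X_n$ and Bob has an independent word $Y=Y_1\ldots Y_n$. Unless stated otherwise, their letters are i.i.d.\ with known positive distributions $p$ and $q$. We put $Z_j=f(X_j,Y_j)$ and $Z=Z_1\ldots Z_n$. Logarithms are binary, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $f,p,q$ when these are fixed.

A \emph{key of length $k$} is a pair $(S,T)$ of $k$-bit words with any joint distribution, independent of $(X,Y)$. Alice holds $S$ and Bob holds $T$. They exchange finitely many messages from finite sets. Each message is drawn from a distribution determined by the sender's input and key and by the earlier messages. The transcript is $\Pi$, and the views are $V_A=(X,S,\Pi)$ and $V_B=(Y,T,\Pi)$. A party's output is a function of its view. We omit private coins, since given the view they are independent of the other party's data.

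Let $W_A$ and $W_B$ denote what the parties are entitled to know. In the \emph{one-sided} problem only Bob outputs $Z$, so $W_A=X$ and $W_B=(Y,Z)$. In the \emph{two-sided} problem both output $Z$, and $W_A=(X,Z)$.

\begin{definition}
A protocol is \emph{$\epsilon$-secure} if, with probability at least $1-\epsilon$, all outputs equal $Z$, and if the following holds for $(V,W)=(V_A,W_A)$ and for $(V,W)=(V_B,W_B)$. For every probabilistic map $A$ there is a probabilistic map $\hat A$ such that, for all $g:\cX^n\times\cY^n\to\{0,1\}^*$,
\begin{equation}\label{def}
\bigl|\Pr\{A(V)=g(X,Y)\}-\Pr\{\hat A(W)=g(X,Y)\}\bigr|\le\epsilon .
\end{equation}
\end{definition}

This is the definition of \cite{ds}, with $W$ given to $\hat A$. The function $g$ may depend on all $n$ pairs of letters. In oblivious transfer, $x=(x^0,x^1)$, $y\in\{0,1\}$ and $f(x,y)=x^y$. We quote two earlier results for comparison; the proofs do not use them.

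\begin{theorem}[\cite{ry}]
For every known distribution on $\{0,1\}^n$ there is a cipher that hides all functions of the message with leakage $\epsilon$ and has a key of $2\log(1/\epsilon)+O(1)$ bits.
\end{theorem}

\begin{theorem}[\cite{ww}, Corollary 1]
Under the usual simulation-based definition for honest-but-curious parties, $n$ bit transfers with error $\epsilon$ require at least $(1-14(\epsilon+h(\epsilon)))\,n$ calls to an ideal bit transfer. Here $h$ is the binary entropy.
\end{theorem}

We use two standard properties of protocols. First, the probability of a transcript factors:
\begin{equation}\label{rect}
\Pr\{\Pi=\tau\mid x,y,s,t\}=\alpha(\tau,x,s)\,\beta(\tau,y,t).
\end{equation}
Since $X$, $Y$ and $(S,T)$ are independent, it follows that
\begin{equation}\label{markov}
X\;-\;(\Pi,S)\;-\;(\Pi,T)\;-\;Y
\end{equation}
is a Markov chain. Second, a message cannot increase the mutual information between the parties given the transcript \cite{ma}. Hence
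\begin{equation}\label{mono}
I(V_A;V_B\mid\Pi)\le I(S;T)\le k .
\end{equation}

The next claim gives a necessary and a sufficient condition for (\ref{def}). Part (b) is a conditional form of the maximal correlation criterion of Li and El Gamal \cite{le}.

\begin{claim}\label{crit}
The following hold for any input distribution.

(a) If (\ref{def}) holds, then for every real function $g(X,Y)$ with $|g|\le1$,
\begin{equation}\label{l1}
\E\,\bigl|\,\E[\,g-\E[g|W]\;|\;V\,]\,\bigr|\le4\epsilon .
\end{equation}

(b) Suppose that $W$ is a function of $V$ and that, for real $g(X,Y)$,
\begin{equation}\label{l2}
\E\bigl(\E[g|V]\bigr)^2\le\kappa^2\,\E g^2\quad\text{whenever }\E[g|W]=0 .
\end{equation}
Then (\ref{def}) holds with $\epsilon=\kappa$. If the inputs actually follow another joint distribution, pointwise at most $2^d$ times the assumed one, then (\ref{def}) holds with $\epsilon=\kappa2^{d/2}$.
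\end{claim}

{\it Proof.} (a) Let $A(V)\in\{\pm1\}$ be the sign of the conditional expectation in (\ref{l1}), and put $u(W)=\Pr\{\hat A=1|W\}-\Pr\{\hat A=-1|W\}$. For $g'$ with values $\pm1$, apply (\ref{def}) to $g'$ and $-g'$ and subtract. This gives $|\E(A-u)g'|\le2\epsilon$. By convexity the same holds whenever $|g'|\le1$. Now take $g'=(g-\E[g|W])/2$, which is orthogonal to $u$.

(b) Let $\hat A$ draw $V'$ from the assumed distribution of $V$ given $W$ and output $A(V')$. Let $\omega\le2^d$ be the ratio of the actual input distribution to the assumed one. For each value $v$ put $g_v=\omega\,1\{g=v\}$ and $u_v=\Pr\{A(V)=v\mid V\}$. With expectations and $L^2$ norms taken under the assumed distribution, the left side of (\ref{def}) equals
$$
\Bigl|\sum_v\E\,u_v\,(g_v-\E[g_v|W])\Bigr|\le\kappa\sum_v\|u_v\|\,\|g_v\|\le\kappa\,(\E\omega^2)^{1/2}\le\kappa2^{d/2},
$$
where we used the Cauchy--Schwarz inequality and $\sum_vu_v^2\le1$. \done

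\section{The suggested method}

Our protocols use homophonic coding \cite{gu} so that the messages reveal nothing to a party about the other party's key. We first show when such a key can be reused. Then we treat an arbitrary function, and finally oblivious transfer.

\subsection{Reusing a key}

Let the pairs $\xi_j=(X_j,Y_j)$ be independent, with distributions $\pi_j$ that may differ. Consider an error-free protocol that treats each pair separately, with fresh coins and the same key. Fix one party as the adversary. Let $K$ be its key and $L$ the other party's key. Let $W_j$ be the $j$-th letter of $W$, and let $C_j$ consist of $W_j$ and the messages about the $j$-th pair. Thus the view is $V=(K,C_1,\ldots,C_n)$. We say that the protocol \emph{hides the key} if the distribution of each $C_j$ given $(K,L)$ depends only on $K$.

For such a protocol, let $L'$ be a copy of $L$, independent of $L$ given $K$. Fix $(K,L,L')$ and draw $C_j$. Then draw $\xi$ and $\xi'$ independently from the distributions of $\xi_j$ given $(C_j,K,L)$ and given $(C_j,K,L')$. These are two readings of the same messages under two candidate keys. Denote their joint distribution by $\mu_j$; it is a function of $(K,L,L')$. Let $\mu_j^0$ be the distribution of two copies of $\xi_j$ that share $W_j$ and are independent given $W_j$. Define the random matrix
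$$
\Delta_j(\xi,\xi')=\frac{\mu_j(\xi,\xi')-\mu^0_j(\xi,\xi')}{\sqrt{\pi_j(\xi)\pi_j(\xi')}}
$$
on the support of $\pi_j$. For matrices, $\|\cdot\|$ is the operator norm.

\begin{claim}\label{reuse}
Suppose that the protocol hides the key. Then $\|\Delta_j\|\le1$. If also $\|\E\Delta_j\|\le\kappa^2$ and $\E\|\Delta_j\|^2\le\kappa^2$ for all $j$, then (\ref{l2}) holds, whatever $n$ is.
\end{claim}

{\it Proof.} The argument adapts the tensorization of maximal correlation \cite{wi}, using the orthogonal decomposition of \cite{es}. Let $B_j$ be the operator on $L^2(\pi_j)$ with $\langle g,B_jg'\rangle=\E_{\mu_j}g(\xi)g'(\xi')$, and let $P_j=\E[\,\cdot\,|W_j]$. Both marginals of $\mu_j$ are $\pi_j$, and $\xi,\xi'$ give the same $W_j$. Hence $\|B_j\|\le1$ and $B_jP_j=P_jB_j=P_j$. The matrix $\Delta_j$ represents $B_j-P_j=(I-P_j)B_j(I-P_j)$ in an orthonormal basis, so $\|\Delta_j\|\le1$.

Given both keys, the pairs $(\xi_j,C_j)$ are independent. So $C=(C_1,\ldots,C_n)$ is independent of $L$ given $K$, and
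$$
\E[g|V]=\sum_l\Pr\{L=l\mid K\}\,\E[g\mid C,K,L=l].
$$
Squaring and averaging gives
$$
\E(\E[g|V])^2=\bigl\langle g,\;\E[B_1\otimes\cdots\otimes B_n]\,g\bigr\rangle .
$$
For $J\subseteq\{1,\ldots,n\}$ let $H_J$ be the range of $\bigotimes_{j\in J}(I-P_j)\otimes\bigotimes_{j\notin J}P_j$. These orthogonal subspaces span the whole space and do not depend on the keys. The operator $\bigotimes_jB_j$ preserves $H_J$ and acts there as $\bigotimes_{j\in J}\Delta_j$ tensored with the identity. If $J=\{j\}$, its mean has norm at most $\|\E\Delta_j\|\le\kappa^2$. If $J$ contains $i\ne j$, its mean has norm at most $\E\|\Delta_i\|\|\Delta_j\|\le\kappa^2$. Finally, $\E[g|W]=0$ means that $g$ has no component in $H_\emptyset$. \done

\subsection{An arbitrary function}

The key is a table of homophones together with the values of $f$ on it. It resembles the one-time truth table of \cite{ikmop}, but it is never discarded.

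Take a large integer $N$, and put $N_x=\lfloor Np(x)\rfloor$ and $N'_y=\lfloor Nq(y)\rfloor$. The table has $\sum_yN'_y$ rows and $\sum_xN_x$ columns. The row labels $(y_i)$ are a uniformly random arrangement of $N'_y$ copies of each $y$. Independently, each row $(x_{il})_l$ is a uniformly random arrangement of $N_x$ copies of each $x$. Alice's key is the table $(x_{il})$. Bob's key consists of the labels $y_i$ and the values $z_{il}=f(x_{il},y_i)$. A pair of letters $(x,y)$ is processed in three steps.

i) Bob sends each row number $i$ with $y_i=y$ with probability $1/(Nq(y))$. With the remaining probability he sends $y$ openly; then Alice replies with $f(x,y)$, and this pair is finished.

ii) On receiving $i$, Alice sends each column number $l$ with $x_{il}=x$ with probability $1/(Np(x))$. With the remaining probability she sends $x$ openly.

iii) Bob outputs $z_{il}$, or $f(x,y)$ if $x$ was sent openly.

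The open letters make the distribution of the messages exactly independent of the key, even when $p$ and $q$ are irrational. A small dependence would accumulate as $n$ grows.

\begin{theorem}\label{general}
Let $f$ be any finite function and $0<\epsilon<1$, and consider the one-sided problem with independent words $X$ and $Y$.

(i) If the letters are i.i.d.\ with known distributions $p$ and $q$, the protocol above, with a suitable $N=O(\epsilon^{-2})$, is error-free and $\epsilon$-secure for every $n$. Its key has length $O(\epsilon^{-4})$.

(ii) If Alice's letters are i.i.d.\ with known distribution $p$, and $Y$ has any known distribution on $\cY^n$, there is an error-free $\epsilon$-secure protocol with key length $2^{O(\epsilon^{-2})}$. This bound depends neither on $n$ nor on the distribution of $Y$.
\end{theorem}

{\it Proof.} (i) The output is always correct, and the key has $O(N^2)$ bits. Whatever the keys are, the three kinds of transcripts have the probabilities
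$$
\Pr\{(i,l)\}=\frac1{N^2},\qquad
\Pr\{(i,x)\}=\frac1N\Bigl(p(x)-\frac{N_x}N\Bigr),\qquad
\Pr\{(y,z)\}=\Bigl(q(y)-\frac{N'_y}N\Bigr)\sum_{x:f(x,y)=z}p(x).
$$
The last two kinds have total probability at most $(|\cX|+|\cY|)/N$. Bob's pair $(y,z)$ is determined by the transcript and his key. Alice's letter is determined by the transcript and her key, except in the third case, where it has the distribution $p$ conditioned on $f(x,y)=z$. So the protocol hides the key from both parties.

We show that, for either adversary, each entry of $\mu_j-\mu_j^0$ has mean $O(1/N)$ and second moment $O(1/N)$. Entries whose two arguments give different $W_j$ vanish. Transcripts with an open letter contribute $O(1/N)$ to any entry.

Let Alice be the adversary. Given her key, the two candidate sequences of labels $(y_i)$ and $(y'_i)$ are independent uniform arrangements, and
$$
\mu_j\bigl((x,y),(x,y')\bigr)=\frac{N_x}{N^2}\,\#\{i:y_i=y,\ y_i'=y'\}+O(1/N).
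$$
The count is hypergeometric, with mean $Nq(y)q(y')+O(1)$ and variance at most $N$. The corresponding entry of $\mu^0_j$ is $p(x)q(y)q(y')$, so both estimates hold.

Let Bob be the adversary. Fix $y$ and $z$, and put $U=\{x:f(x,y)=z\}$. Given his key, in a row labelled $y$ the positions with $z_{il}=z$ carry a uniform arrangement of the letters from $U$. These arrangements are independent for different rows and for the two candidate tables. For $x,x'\in U$,
$$
\mu_j\bigl((x,y),(x',y)\bigr)=\frac1{N^2}\sum_{i:y_i=y}\#\{l:x_{il}=x,\ x'_{il}=x'\}+O(1/N).
$$
Each count is hypergeometric, with variance at most $N$ and mean
\begin{equation}\label{hyp}
\frac{N_xN_{x'}}{\sum_{u\in U}N_u}=N\,\frac{p(x)p(x')}{p(U)}+O(1).
\end{equation}
There are $Nq(y)+O(1)$ such rows, and the entry of $\mu_j^0$ is $q(y)p(x)p(x')/p(U)$. Again both estimates hold.

The size of $\Delta_j$ is fixed, so $\|\E\Delta_j\|$ and $\E\|\Delta_j\|^2$ are $O(1/N)$. Claims \ref{reuse} and \ref{crit}(b) complete the proof of (i).

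(ii) Let $D=\lceil\epsilon^{-2}\rceil$. Bob's key now contains a uniform index $a\in\{1,\ldots,D\}$. The table has one row for each vector $c\in\cY^D$, with label $y_c=c_a$. The entries $x_{cl}$ and $z_{cl}$ are dealt as before. Bob sends a list $Y^{(1)},\ldots,Y^{(D)}$ in which $Y^{(a)}=Y$ and the other words are independent samples from the same distribution. For the $j$-th pair the parties carry out steps ii) and iii) in the row $c=(Y^{(1)}_j,\ldots,Y^{(D)}_j)$, whose label is $Y_j$.

The words in the list are i.i.d., and $a$ is independent of Alice's view. Hence $\E[g|V_A]=D^{-1}\sum_bg(X,Y^{(b)})$. If $\E[g|X]=0$, the second moment of this average is $\E g^2/D\le\epsilon^2\E g^2$.

For Bob, condition on $a$ and the list. They belong to his view and are independent of $X$ and of Alice's table. Now $Y$ is constant and each pair uses a fixed row, so Claim~\ref{reuse} applies. An entry of $\mu_j$ is $1/N$ times a single hypergeometric count with mean (\ref{hyp}), plus $O(1/N)$. This gives (\ref{l2}) conditionally, with $\kappa^2=O(1/N)$, and we average over the conditioning. With $N=O(\epsilon^{-2})$ the key has $O(N|\cY|^D)$ bits. \done

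\subsection{Oblivious transfer}

For oblivious transfer the table can be replaced with linear algebra. We first need a cipher with an $m$-bit key whose ciphertext is exactly independent of the key. As in \cite{ry}, we make the message uniform by randomized coding and then apply a pad of the kind used in \cite{ds}.

Let $p$ be a positive distribution on a finite set of messages, and let $\eta=2^{-m-1}$ and $\theta=1-\eta/2$. For large $\ell\ge m$ we can divide the field $\mathbb F_{2^\ell}$ among the messages, giving $x$ a fraction $p'(x)$, so that
$$
0\le p''(x):=p(x)-\theta p'(x)\le\eta\,p(x).
$$
A key $\chi\in\mathbb F_2^m$ is regarded as a field element through a linear embedding. With probability $p''(x)/p(x)$ the message $x$ is sent openly. Otherwise the sender picks a uniform element $w$ assigned to $x$ and a uniform $r\in\mathbb F_{2^\ell}$, and sends $(r,w+r\chi)$.

Given that the message is not sent openly, $w$ is uniform on the field. So the distribution of the ciphertext does not depend on $\chi$. A key $\chi'\ne\chi$ decrypts to $w+r(\chi+\chi')$, which is uniform and independent of $w$. Thus the two readings have the joint distribution $\theta\,p'\otimes p'+\mathrm{diag}(p'')$. If $g$ and $g'$ have mean $0$ and norm $1$ in $L^2(p)$, their correlation under this distribution is, in absolute value,
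\begin{equation}\label{cipher}
\Bigl|\theta^{-1}\Bigl(\sum p''g\Bigr)\Bigl(\sum p''g'\Bigr)+\sum p''gg'\Bigr|\le\frac{\eta^2}{\theta}+\eta\le2\eta .
\end{equation}

The key of the protocol is the correlation that underlies the computational construction of Ishai, Kilian, Nissim and Petrank \cite{iknp}. Let $Q\in\mathbb F_2^{m\times m}$ and $s,a\in\mathbb F_2^m$ be uniform and independent. Alice holds $(Q,s)$. Bob holds $(R,a)$, where $R=Q+sa^{\mathsf T}$. This key can be produced by $m^2$ bit transfers, since $a_l$ selects $R_{il}$ from the pair $(Q_{il},Q_{il}+s_i)$. One transfer is carried out as follows.

i) Bob picks a uniform $u\in\mathbb F_2^m$ and sends $u$ and $e=y+a^{\mathsf T}u$.

ii) For $b=0,1$, Alice encrypts $x^b$ with the key $\chi_b=Qu+(b+e)s$ and sends the result.

iii) Bob decrypts $x^y$ with the key $\chi_y=Ru$.

\begin{theorem}\label{ot}
Let the $2n$ messages be independent, with arbitrary known distributions on finite sets, and let the choice bits be uniform and independent of each other and of the messages. Let $d\ge0$ and
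$$
m=\lceil d+2\log(1/\epsilon)\rceil+1 .
$$
For every $n$, the protocol above is error-free and $\epsilon$-secure, with key length $m^2+m$. It remains so for every joint distribution of the inputs that is pointwise at most $2^d$ times the assumed one.
\end{theorem}

{\it Proof.} Let Alice be the adversary. Given her key, $a$ is uniform. The pair $(u,e)$ is uniform for every $a$, and she produces the other messages herself, so the key is hidden. Under a candidate $a'\neq a$ the choice bit reads $y+(a+a')^{\mathsf T}u$, which is uniform and independent of $(x,y)$. Thus $\Delta_j=0$ unless $a=a'$, which has probability $2^{-m}$.

Let Bob be the adversary. Given his key, $s$ is uniform. It affects his view only through the encryption of $x^{1-y}$ under $\chi_{1-y}=Ru+s$, so the key is hidden. The matrix $\Delta_j$ is block diagonal, with one block for each $(y,x^y)$. If $s\ne s'$, the two candidates for $\chi_{1-y}$ differ, and by (\ref{cipher}) every block has norm at most $2\eta$.

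In both cases $\E\|\Delta_j\|\le2^{-m}+2\eta=2^{1-m}\le\epsilon^22^{-d}$. Since $\|\Delta_j\|\le1$, this bounds both quantities in Claim~\ref{reuse}. Claim~\ref{crit}(b) finishes the proof. \done

{\it Comment 1.} For bit transfers, the last statement covers every joint distribution of the $3n$ input bits with min-entropy at least $3n-d$. This distribution need not be known, and it may correlate Alice's input with Bob's.

\section{Lower bounds on the key length}

The two main lower bounds use a random walk on the views that are compatible with one transcript. Draw $(V_0,V_1)$ as $(V_A,V_B)$. Then draw each $V_{i+1}$ from the conditional distribution of the other party's view given $V_i$. This is a reversible Markov chain. Even terms are views of Alice and odd terms are views of Bob. All terms contain the same $\Pi$, and any two consecutive terms are distributed as in a real execution.

\subsection{One party receives the values}

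Call $f$ \emph{trivial} if the partition of $\cX$ by the values of $f(\cdot,y)$ is the same for all $y$; this is the criterion of \cite{bmm}. A trivial function needs no key, because Alice can send the class of her letter.

Let $P_y$ be the conditional expectation given $f(\cdot,y)$, as an operator on $L^2(p)$, and put $M=\sum_yq(y)P_y$. The eigenvalues of $M$ lie in $[0,1]$. If $M\varphi=\varphi$, then $P_y\varphi=\varphi$ for all $y$, and if $M\varphi=0$, then $P_y\varphi=0$ for all $y$. So if $M$ has no other eigenvalues, all $P_y$ coincide and $f$ is trivial. For nontrivial $f$ we can therefore fix $\rho\in(0,1)$ and $\varphi\ne0$ with $M\varphi=\rho\varphi$ and $|\varphi|\le1$. Put
$$
b_i=\rho^i(1-\rho)\,\E\varphi(X_1)^2,\qquad\delta=\epsilon+1/n .
$$

\begin{theorem}\label{lower}
Let $f$ be nontrivial and let the letters be i.i.d. Let $r\ge1$ be an integer with $240\,r\delta\le b_r^2$. Then every $\epsilon$-secure one-sided protocol satisfies
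\begin{equation}\label{lb}
k\ge I(S;T)\ge\sum_{i=1}^r\left[\Bigl(1-\frac{240\,i\delta}{b_i^2}\Bigr)\log\frac{b_i^2}{96\,\delta}-1\right].
\end{equation}
\end{theorem}

{\it Proof.} We first split the mutual information into contributions from different lengths of the walk, as in the entropy method for random walks \cite{kv}. Put $I_t=I(V_0;V_t\mid\Pi)$. This sequence is nonnegative and nonincreasing. By reversibility, $(V_{2i},V_1)$ is distributed as $(V_0,V_{2i-1})$. The chain rule and the Markov property give
$$
I(V_1;V_{2i}\mid V_0)=I(V_1;V_{2i}\mid\Pi)-I(V_0;V_{2i}\mid\Pi)=I_{2i-1}-I_{2i}.
$$
Together with (\ref{mono}), this yields
\begin{equation}\label{tele}
I(S;T)\ge I_1\ge\sum_{i=1}^rI(V_1;V_{2i}\mid V_0).
\end{equation}
We bound each term by showing that the end of the walk lets one recognize its first step.

Put $\psi(y,f(x,y))=(P_y\varphi)(x)$, and $\psi(y,z)=0$ for impossible pairs $(y,z)$. Then $|\psi|\le1$. For one pair of letters,
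\begin{equation}\label{ideal}
\E[\varphi\mid Y_1,Z_1]=\psi,\qquad\E[\psi\mid X_1]=\rho\varphi,\qquad\E(\psi-\rho\varphi)\psi=b_1 ,
\end{equation}
where the last identity uses $\E\psi^2=\E\varphi\psi=\rho\,\E\varphi^2$. Let $\hat Z$ be Bob's output, and define
$$
\Phi_j=\varphi(X_j),\qquad\Psi_j=\psi(Y_j,\hat Z_j),\qquad\Gamma_j=\Psi_j-\rho\,\Phi_j .
$$
Here $\Phi_j$ is a function of $V_A$, $\Psi_j$ is a function of $V_B$, and $|\Gamma_j|\le2$. For a set $J$ of one or two positions, a subscript $J$ denotes the product over $j\in J$. Apply (\ref{l1}) and (\ref{ideal}) with $Z$ in place of $\hat Z$, and then use $\Pr\{\hat Z\ne Z\}\le\epsilon$. We obtain
\begin{align}
\E\,\bigl|\E[\Phi_J|V_B]-\Psi_J\bigr|&\le6\epsilon,\label{a}\\
\E\,\bigl|\E[\Psi_J|V_A]-\rho^{|J|}\Phi_J\bigr|&\le6\epsilon,\label{b}\\
\E\,\bigl|\E[\Gamma_J|V_A]\bigr|&\le24\epsilon.\label{c}
\end{align}
Conditional expectation is a contraction in $L^1$. So $2i-1$ alternating applications of (\ref{a}) and (\ref{b}) give
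$$
\E\,\bigl|\E[\Phi_J(V_{2i})\mid V_0,V_1]-\rho^{(i-1)|J|}\Psi_J(V_1)\bigr|\le6(2i-1)\epsilon .
$$
By (\ref{ideal}), $\E\Gamma_J\Psi_J$ differs from $b_1^{|J|}$ by at most $2^{|J|+1}\epsilon$. Therefore
\begin{equation}\label{mom}
\bigl|\E\,\Gamma_J(V_0,V_1)\,\Phi_J(V_{2i})-b_i^{|J|}\bigr|\le2^{|J|}\cdot12\,i\epsilon .
\end{equation}

Consider the statistic
$$
G=\frac1n\sum_{j=1}^n\Gamma_j(V_0,V_1)\,\Phi_j(V_{2i}).
$$
By (\ref{mom}), $\E G\ge b_i-24i\epsilon$ and $\E G^2\le4/n+b_i^2+48i\epsilon$. Since $b_i\le1/4$, we get $\E(G-b_i)^2\le60\,i\delta$. So the event $G>b_i/2$ has probability $P_1\ge1-240\,i\delta/b_i^2\geq 0$.

Now draw $V_1$ and $V_{2i}$ independently given $V_0$, each with its former conditional distribution. By (\ref{c}), in this experiment $\E G^2\le4/n+24\epsilon\le24\delta$. The same event now has probability $P_0\le96\,\delta/b_i^2<1$.

The relative entropy between the two distributions of $(V_0,V_1,V_{2i})$ is $I(V_1;V_{2i}\mid V_0)$. By the data processing inequality it is at least $P_1\log(1/P_0)-1$. Substituting in (\ref{tele}) proves (\ref{lb}). \done

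Calls to an ideal bit transfer can be replaced with precomputed random transfers without changing what the parties learn \cite{be95}. Each of these adds one bit to $I(S;T)$. So (\ref{lb}) also bounds the number of such calls in a protocol with no other key.

\begin{corollary}\label{cor}
Let $n\ge1/\epsilon$ and let the letters be i.i.d.

(i) For a fixed nontrivial $f$ and fixed $p,q$, as $\epsilon\to0$, every $\epsilon$-secure one-sided protocol has
$$
I(S;T)\ge(1-o(1))\,\frac{\log^2(1/\epsilon)}{4\log(1/\rho)} .
$$
In particular, the least number of ideal bit transfers needed for $n$ bit transfers with uniform inputs lies between $(1/4-o(1))\log^2(1/\epsilon)$ and $(4+o(1))\log^2(1/\epsilon)$.

(ii) Let $N=2^t\ge4$, let $x\in\{0,\ldots,N-1\}$ and $y\in\{0,1\}$ be uniform, and let $f(x,y)=\lfloor((x+y)\bmod N)/2\rfloor$. There is an absolute constant $c>0$ such that, for $\epsilon\le cN^{-6}$, every $\epsilon$-secure one-sided protocol has $k\ge N^2$.
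\end{corollary}

{\it Proof.} (i) Put $\Lambda=\log(1/\delta)$ and $\lambda=\log(1/\rho)$. Fix $\gamma\in(0,1)$ and take $r=\lfloor(1-\gamma)\Lambda/(2\lambda)\rfloor$. Then $r\delta/b_r^2=O(\Lambda2^{-\gamma\Lambda})\to0$, and the sum in (\ref{lb}) equals
$$
(1-o(1))\sum_{i=1}^r\bigl(\Lambda-2i\lambda-O(1)\bigr)=(1-\gamma^2-o(1))\frac{\Lambda^2}{4\lambda}.
$$
Let $\gamma\to0$, and note that $\epsilon\le\delta\le2\epsilon$. For bit transfer, $\varphi(x)=(-1)^{x^0}$ has $\rho=1/2$. The upper bound is Theorem~\ref{ot} with $d=0$.

(ii) Here $M\varphi(x)=\varphi(x)/2+(\varphi(x-1)+\varphi(x+1))/4$, with arguments modulo $N$. Take $\varphi(x)=\cos(2\pi x/N)$, so that $\E\varphi^2=1/2$ and $\rho=\cos^2(\pi/N)$. For $r=N^2$ we have $\rho^r\ge2^{-16}$ and $1-\rho\ge4/N^2$, so $b_r\ge2^{-15}N^{-2}$. For small $c$ this gives $480\,r\delta\le b_r^2$. Each term of (\ref{lb}) is then at least $\frac12\log(5r)-1\ge1$. \done

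{\it Comment 2.} One evaluation of the function in (ii) costs only $t-1$ bit transfers. Yet with the largest admissible $N$ a reusable key needs $\Omega(\epsilon^{-1/3})$ bits. So the bound of Theorem~\ref{general} cannot be replaced, uniformly in $f$, with a polynomial in $\log(1/\epsilon)$ and the circuit size of $f$.

Ryabko's cipher works for every known distribution. The next claim shows that some assumption on Alice's word is needed in Theorem~\ref{general}(ii).

\begin{claim}\label{memory}
There is $\epsilon_0>0$ such that, for all large $n$ and for some independent words $X,Y$ with known distributions, every $\epsilon_0$-secure protocol for $n$ bit transfers has $k\ge n$.
\end{claim}

{\it Proof.} Take a $3$-regular bipartite graph with both sides $\{0,1\}^n$ and edge expansion at least an absolute positive constant \cite{hlw}. Colour its edges properly with three colours. Let $X=(X^0,X^1)$ be a uniform edge, and let all choice bits equal one uniform bit $b$. Then $Z=X^b$.

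By (\ref{l1}) and correctness, two statements hold up to statistical distance $O(\epsilon)$. The bit $b$ is independent of $(X,S,\Pi)$, and the colour of $X$ is uniform and independent of $(b,X^b,\Pi)$. Let $\mu$ be the distribution of $X$ given $\Pi$, and let $P_b$ average over the three edges with the same end $X^b$. The two statements imply $\E\|\mu-P_b\mu\|_1=O(\epsilon)$ for $b=0,1$. The line graph is also an expander. Applying its expansion to the level sets of $\mu$ shows that the expected distance from $\mu$ to the uniform distribution is $O(\epsilon)$.

On the other hand, by (\ref{markov}) Bob's view is independent of $X$ given $(S,\Pi)$. Sample his output given $(S,\Pi,b)$, once for $b=0$ and once for $b=1$. Since $b$ is nearly independent of $(X,S,\Pi)$, this recovers $X$ from $(S,\Pi)$ with probability $1-O(\epsilon)$. The best deterministic guess does at least as well. So, with that probability, $X$ lies in a set of at most $2^k$ edges determined by $\Pi$. Hence $2^k\ge(1-O(\epsilon))\cdot3\cdot2^n$. \done

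\subsection{Both parties receive the values}

Consider the following experiment with single letters. Draw $(x,y)$ from $p\otimes q$ and put $z=f(x,y)$. Draw $x'$ from $p$ conditioned on $f(x',y)=z$, and then $y'$ from $q$ conditioned on $f(x',y')=z$. Let $\nu$ be the distribution of $(x,y')$.

The function $f$ has an \emph{embedded OR} \cite{ki91} if, for some letters,
$$
f(x_0,y_0)=f(x_0,y_1)=f(x_1,y_0)\ne f(x_1,y_1).
$$

\begin{theorem}\label{two}
Let the letters be i.i.d., and suppose that $\nu\ne p\otimes q$. Then there is $\epsilon_0>0$, depending on $f,p,q$, such that for $0\le\epsilon\le\epsilon_0$ the least key length of an $\epsilon$-secure two-sided protocol is $\Theta(n)$. The hypothesis holds for AND with all positive $p,q$. For any $f$ with an embedded OR, it holds for all $(p,q)$ outside a set of Lebesgue measure zero.
\end{theorem}

{\it Proof.} A fresh one-time truth table for each pair gives perfect security with $O(n)$ key bits \cite{ikmop}. For the lower bound we study Alice's word in $V_0$ and Bob's word in $V_3$. Security forces their joint letter frequencies to be close to $\nu$, while a short key forces them to be close to $p\otimes q$.

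Choose letters $x^*,y^*$ with $\nu(x^*,y^*)=p(x^*)q(y^*)+2\gamma$ and $\gamma>0$. Let $\mathcal B$ be the set of pairs of words in which $(x^*,y^*)$ has frequency at least $p(x^*)q(y^*)+\gamma$. By Hoeffding's inequality, $(p\otimes q)^n(\mathcal B)\le e^{-2\gamma^2n}$.

Let $J$ be a set of one or two positions. Let $\hat W_A$ and $\hat W_B$ be the parties' inputs and actual outputs at these positions. Apply (\ref{l1}) to the indicator of each value of $(Y_j,Z_j)_{j\in J}$, and use correctness. It follows that the distribution of $\hat W_B$ given $V_A$ is, on average, within $O(\epsilon)$ of the distribution of $(Y_j,Z_j)_{j\in J}$ given $(X_j,Z_j)_{j\in J}=\hat W_A$. The latter is defined arbitrarily for impossible values of $\hat W_A$. The same holds with the parties exchanged.

Replace the start and the three steps of the walk with these ideal distributions, one at a time. This shows that $(X_j(V_0),Y_j(V_3))_{j\in J}$ is within $O(\epsilon)$ of $\nu^{\otimes|J|}$. So the frequency of $(x^*,y^*)$ has mean square deviation $O(\epsilon+1/n)$ from $\nu(x^*,y^*)$. For small $\epsilon_0$ and large $n$,
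\begin{equation}\label{atyp}
\Pr\{(X(V_0),Y(V_3))\in\mathcal B\}\ge3/4 .
\end{equation}

We now use a cut-and-paste argument. For any $s$ and $t$, including pairs that are never dealt together, let $Q_{s,t}$ be the distribution of an execution with these keys. Let $P$ be the real distribution of the transcript, and put $R_\tau(s,t)=Q_{s,t}(\tau)/P(\tau)$. By (\ref{rect}), $R_\tau(s,t)$ is a function of $s$ times a function of $t$. In a real execution,
$$
\Pr\{R_\Pi(S,T)<1/12\}\le1/12,\qquad
\E R_\Pi(S,T)=\sum_{s,t,\tau}\Pr\{s,t\mid\tau\}\,Q_{s,t}(\tau)\le4^k .
$$
Let $S_0,T_1,S_2,T_3$ be the keys in $V_0,\ldots,V_3$. By Markov's inequality and the union bound, with probability at least $3/4$,
\begin{equation}\label{paste}
R_\Pi(S_0,T_3)=\frac{R_\Pi(S_0,T_1)\,R_\Pi(S_2,T_3)}{R_\Pi(S_2,T_1)}\ge12^{-3}4^{-k}.
\end{equation}
By (\ref{rect}) and (\ref{markov}), given $(\Pi,S_0,T_3)=(\tau,s,t)$, the words $X(V_0)$ and $Y(V_3)$ are distributed as the inputs under $Q_{s,t}$ given $\tau$. The events in (\ref{atyp}) and (\ref{paste}) occur together with probability at least $1/2$. Hence
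$$
\frac12\le\sum_{s,t}\ \sum_{\tau:\,R_\tau(s,t)\ge12^{-3}4^{-k}}P(\tau)\,Q_{s,t}(\mathcal B\mid\tau)
\le12^3\,4^k\sum_{s,t}Q_{s,t}(\mathcal B)\le12^3\,16^k\,e^{-2\gamma^2n}.
$$
The last step holds because the inputs have distribution $(p\otimes q)^n$ under every $Q_{s,t}$. Thus $k=\Omega(n)$.

It remains to check the hypothesis. Suppose first that the alphabets consist only of the four letters of an embedded OR, as for AND. The experiment returns $(x_1,y_1)$ whenever it starts there. It also does so, with positive probability, along the path $x_1,y_0,x_0,y_1$. So $\nu(x_1,y_1)>p(x_1)q(y_1)$. For larger alphabets, $\nu(x_1,y_1)-p(x_1)q(y_1)$ is a rational function of $(p,q)$. It has a positive limit as $p$ and $q$ tend to the uniform distributions on $\{x_0,x_1\}$ and $\{y_0,y_1\}$. So it is not identically zero, and its zero set has measure zero. \done

A Boolean function with no embedded OR has an even number of ones in every $2\times2$ submatrix. It therefore has the form $f_1(x)\oplus f_2(y)$ and needs no key (compare \cite{ck}). Thus, for almost all $(p,q)$ and small $\epsilon$, a two-sided Boolean function needs either no key or $\Theta(n)$ key bits.

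{\it Comment 3.} The words ``almost all'' cannot be omitted. Let $x=(x',x'')$ and $y=(y',y'')$ be uniform pairs of bits, and let $f=x'+y'+x''y''$ over $\mathbb F_2$. This function has an embedded OR. Use the key of Theorem~\ref{ot} and fresh public uniform vectors $u,v$. The parties send $e_A=x''+s^{\mathsf T}v$ and $e_B=y''+a^{\mathsf T}u$, and then
$$
x'+e_B\,s^{\mathsf T}v+v^{\mathsf T}Qu\qquad\text{and}\qquad y'+e_A\,a^{\mathsf T}u+v^{\mathsf T}Ru .
$$
The last two bits sum to $f+e_Ae_B$. The transcript is uniform for every key, and each party's input is determined by it and that party's key. Under a candidate $s'\ne s$, Alice's letter reads $(x'+y''w,\,x''+w)$, where $w=(s+s')^{\mathsf T}v$ is uniform and independent of the inputs. So $\Delta_j=0$ for Bob unless $s=s'$, and the case of Alice is symmetric. By Claims \ref{reuse} and \ref{crit}(b), $O(\log^2(1/\epsilon))$ key bits suffice for every $n$.

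\section{Conclusion}

For honest-but-curious parties with independent memoryless inputs of known statistics, entropic security removes the dependence of the key length on the amount of data whenever one party receives the result. For oblivious transfer with uniform inputs the price of distrust is a square: the key has order $\log^2(1/\epsilon)$, against $\log(1/\epsilon)$ for encryption. When both parties receive the result, already AND needs a linear key.

Several questions remain open. For a fixed nontrivial function we have only placed the one-sided key length between $\Omega(\log^2(1/\epsilon))$ and $O(\epsilon^{-4})$. Theorem~\ref{two} does not decide the two-sided problems with $\nu=p\otimes q$, which include the non-Boolean functions without an embedded OR. We have also not treated parties who deviate from the protocol, or inputs that are correlated beyond what Claim~\ref{crit}(b) allows.

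\begin{thebibliography}{99}
\bibitem{sh} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, no. 4, pp. 656--715, 1949.
\bibitem{rw} A. Russell and H. Wang, ``How to fool an unbounded adversary with a short key,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 3, pp. 1130--1140, 2006.
\bibitem{ds} Y. Dodis and A. Smith, ``Entropic security and the encryption of high entropy messages,'' in \emph{TCC}, 2005, pp. 556--577.
\bibitem{ry} B. Ryabko, ``Using data compression and randomization to build an unconditionally secure short key cipher,'' arXiv:2112.10173.
\bibitem{ry2} B. Ryabko, ``Unconditionally secure ciphers with a short key for a source with unknown statistics,'' \emph{Entropy}, vol. 25, no. 10, 1406, 2023.
\bibitem{le} C. T. Li and A. El Gamal, ``Maximal correlation secrecy,'' arXiv:1412.5374.
\bibitem{ltz} X. Li, Q. Tang and Z. Zhang, ``Fooling an unbounded adversary with a short key, repeatedly: the honey encryption perspective,'' in \emph{ITC}, 2021.
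\bibitem{ki} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{STOC}, 1988.
\bibitem{be95} D. Beaver, ``Precomputing oblivious transfer,'' in \emph{CRYPTO}, 1995.
\bibitem{ikmop} Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi and A. Paskin-Cherniavsky, ``On the power of correlated randomness in secure computation,'' in \emph{TCC}, 2013.
\bibitem{be96} D. Beaver, ``Correlated pseudorandomness and the complexity of private computations,'' in \emph{STOC}, 1996.
\bibitem{ww} S. Winkler and J. Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' arXiv:1205.5136.
\bibitem{iknp} Y. Ishai, J. Kilian, K. Nissim and E. Petrank, ``Extending oblivious transfers efficiently,'' in \emph{CRYPTO}, 2003.
\bibitem{pcg} E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl and P. Scholl, ``Efficient pseudorandom correlation generators: silent OT extension and more,'' in \emph{CRYPTO}, 2019.
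\bibitem{kp} G. R. Kurri and V. M. Prabhakaran, ``Secure computation to hide functions of inputs,'' arXiv:2005.05111.
\bibitem{ma} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{gu} C. G. G\"unther, ``A universal algorithm for homophonic coding,'' in \emph{EUROCRYPT}, 1988, pp. 405--414.
\bibitem{wi} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, no. 1, 1975.
\bibitem{es} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, no. 3, 1981.
\bibitem{bmm} A. Beimel, T. Malkin and S. Micali, ``The all-or-nothing nature of two-party secure computation,'' in \emph{CRYPTO}, 1999.
\bibitem{kv} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, no. 3, 1983.
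\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, no. 4, 2006.
\bibitem{ki91} J. Kilian, ``A general completeness theorem for two-party games,'' in \emph{STOC}, 1991.
\bibitem{ck} B. Chor and E. Kushilevitz, ``A zero-one law for Boolean privacy,'' \emph{SIAM J. Discrete Math.}, vol. 4, no. 1, 1991.
\end{thebibliography}

\end{document}
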